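\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\g{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf A Short Convergence Proof for Gradient Tracking over Dynamic Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the continuous-time gradient-tracking dynamics of Doostmohammadian, Jiang, Liaquat, Aghasi, and Zarrabi over switching weight-balanced digraphs. We prove convergence by adding four elementary inequalities. The sum gives one quadratic Lyapunov function for all switching signals, with no eigenvalue perturbation, invariance principle, or strong convexity. The original theorem is false as printed, so we prove it with two corrections and show that both are needed. First, the trackers must start with the same sum as the local gradients. Second, the claimed step-size range, which we recover in full on fixed undirected networks, must shrink in general on directed or switching networks. On directed cycles our explicit range is optimal up to a factor that tends to two. The spectral theorem of the original paper and convergence of the Euler discretization follow in a few lines.
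\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
Gradient tracking lets networked agents minimize a sum of private costs while their links change. The analysis here gives two design rules. Each agent should start its tracker at its own gradient, because starting at zero generally produces agreement on the wrong point. The tracking gain should satisfy Eq.~\eqref{eq_alpha}. With these choices, the links may switch arbitrarily fast among the admissible balanced topologies.
\end{abstract}

\section{Introduction}\label{sec_intro}

Gradient tracking (GT) solves distributed optimization problems by letting every agent descend along a running estimate of the average gradient \cite{next,diging,quli}. Doostmohammadian \textit{et al.} \cite{source}, following \cite{dsvm}, study a continuous-time version with two weight-balanced matrices that may switch in time. Their main result \cite[Theorem~2]{source} asserts convergence to the optimizer for strictly convex costs and an explicit range of step-sizes. It is argued by perturbing the eigenvalues of the system matrix frozen at each instant, although such eigenvalues do not determine the stability of a time-varying system.

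This note gives a direct proof for the same dynamics, costs, and networks. The printed statement itself cannot be proved, since both its initialization and its step-size range admit counterexamples (Remark~\ref{rem_init} and Section~\ref{sec_bound}). Theorem~\ref{thm_main} corrects these two items. The main idea is to differentiate the squared norm of the \textit{whole} tracker. Convexity then bounds the variation of the gradients by the state disagreement alone. This is the first of three estimates whose right-hand sides telescope, and a fourth brings in the optimizer.

Several earlier analyses are close to ours. Carnevale \textit{et al.} \cite{triggered} treat the same dynamics by a Lyapunov argument after a sequence of coordinate changes. They need no step-size bound, but assume strong convexity and one fixed undirected graph. Continuous-time methods over digraphs are studied in \cite{gharesifard,kia,dhullipalla}. In discrete time, the idea of closing a cycle of gains is due to \cite{diging}. Tian, Chai, and Xu \cite{tian} close the loop through the gradient increments and leave the average state outside it, as we do. They obtain exact rates for strongly convex costs on fixed undirected graphs by diagonalization and transfer-function estimates. Our time-domain argument needs neither tool, and so allows directed and switching links. Alghunaim \cite{onestep} gives a Lyapunov proof for convex costs over time-varying bi-stochastic networks, allowing noise and weaker connectivity. There the optimality gap feeds back into the network error, and the step-size is of the order of the squared spectral gap. Our estimates have no such feedback and give the exponent $3/2$, which also appears for the directed ring in the discrete-time bounds of \cite{spectral}. None of these results is used in the proofs below.

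\textbf{General Notations:} $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are Euclidean, and $\partial_t$ or a dot denotes the time derivative. For $\mb{v}=[\mb{v}_1;\dots;\mb{v}_n]\in\mathbb{R}^{nm}$, the vector $\bar{\mb{v}}=\mb{1}_n\otimes\frac1n\sum_i\mb{v}_i$ is its orthogonal projection on the consensus subspace, and $\tilde{\mb{v}}=\Pi\mb{v}=\mb{v}-\bar{\mb{v}}$ is its disagreement. LHP means the open left half-plane.

\section{Problem Statement}\label{sec_prob}

\subsection{Preliminaries}
There are $n\ge2$ agents. Each configuration $q\in Q$ consists of a digraph $\mc{G}_q$ with two nonnegative weight matrices $W_q=\{w^q_{ij}\}$ and $A_q=\{a^q_{ij}\}$. The switching signal $q(t)$ is any measurable function, and we usually omit the index $q$. Define the Laplacians on $\mathbb{R}^{nm}$ by
\[
(L\mb{v})_i=\sum_j w_{ij}(\mb{v}_i-\mb{v}_j),\quad
(K\mb{v})_i=\sum_j a_{ij}(\mb{v}_i-\mb{v}_j).
\]
In the notation of \cite{source}, $L=-\overline{W}\otimes I_m$ and $K=-\overline{A}\otimes I_m$.

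The matrix $W$ is weight-balanced if $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$. In that case
\begin{equation}\label{eq_balance}
\overline{L\mb{v}}=\mb{0},\qquad
\ip{\mb{v}}{L\mb{v}}=\tfrac12\sum_{i,j}w_{ij}\|\mb{v}_i-\mb{v}_j\|^2,
\end{equation}
and likewise for $A$ and $K$. The algebraic connectivities $\lambda_W,\lambda_A$ (cf.\ \cite{olfati}) are the largest constants such that, for all $q$ and $\mb{v}$,
\begin{equation}\label{eq_gap}
\ip{\mb{v}}{L\mb{v}}\ge\lambda_W\|\tilde{\mb{v}}\|^2,\qquad
\ip{\mb{v}}{K\mb{v}}\ge\lambda_A\|\tilde{\mb{v}}\|^2 .
\end{equation}
We write $d=\sup_{q,i}\sum_jw^q_{ij}$ for the largest weighted degree.

\subsection{Formulation}
The agents solve
\begin{equation}\label{eq_prob}
\min_{\x\in\mathbb{R}^{nm}}F(\x)=\sum_{i=1}^nf_i(\x_i)
\quad\text{s.t.}\quad\x_1=\dots=\x_n .
\end{equation}

\begin{ass}\label{ass_cost}
Each $f_i$ is $C^2$ with $0\preceq\nabla^2f_i\preceq\gamma I_m$, and problem~\eqref{eq_prob} has a unique optimizer $\x^*\in\mathbb{R}^{nm}$.
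\end{ass}

This covers the strictly convex costs of \cite{source}, where the optimizer is taken to exist and the $\gamma$-Lipschitz condition is used as this Hessian bound. Optimality gives $\overline{\nabla F(\x^*)}=\mb{0}$.

\section{The Continuous-Time Model}\label{sec_dyn}

\subsection{The Networked Dynamics}
Let $\g=\nabla F(\x)$ and $H=\nabla^2F(\x)$. With GT step-size $\alpha>0$, the dynamics of \cite{source} is
\begin{equation}\label{eq_dyn}
\dot\x=-L\x-\alpha\y,\qquad \dot\y=-K\y+\dot\g,
\end{equation}
where $\dot\g=H\dot\x$. Its system matrix is
\begin{equation}\label{eq_M}
M=\begin{pmatrix}-L&-\alpha I\\-HL&-K-\alpha H\end{pmatrix}.
\end{equation}

\begin{ass}\label{ass_net}
Every $\mc{G}_q$ is strongly connected, and $W_q,A_q$ are weight-balanced with row sums less than $1$. Moreover, $\lambda_W,\lambda_A>0$.
\end{ass}

The last condition follows from \eqref{eq_balance} when $Q$ is finite.\footnote{For infinite $Q$, it holds whenever the range \eqref{eq_claim} claimed in \cite{source} is nonempty. Indeed, if $\lambda_W=0$, a sequence of the bounded matrices $\overline{W}_q$ converges to the Laplacian of a balanced graph that is disconnected, by \eqref{eq_balance}. Zero is a multiple eigenvalue of this limit, so $\overline{\alpha}=0$. The same applies to $A$.} In the variables $(\x,\y-\g)$ the right-hand side of \eqref{eq_dyn} is globally Lipschitz. Solutions are therefore unique and exist for all $t\ge0$, with derivatives understood almost everywhere. By \eqref{eq_balance},
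\begin{equation}\label{eq_mean}
\dot{\bar\x}=-\alpha\bar\y,\qquad \bar\y-\bar\g\ \text{ is constant}.
\end{equation}
In particular, the closed set $\mc{S}=\{[\x;\y]:\bar\y=\bar\g\}$ is invariant. It contains the equilibrium $[\x^*;\mb{0}]$.

The claim of \cite[Theorem~2]{source} is convergence to $[\x^*;\mb{0}]$ when $\y(0)=\mb{0}$ and $0<\alpha<\overline{\alpha}$, with
\begin{equation}\label{eq_claim}
\overline{\alpha}=\frac1\gamma\inf_q\min\{|\operatorname{Re}\lambda_2(\overline{W}_q)|,|\operatorname{Re}\lambda_2(\overline{A}_q)|\}.
\end{equation}
Here $\lambda_2$ is a nonzero eigenvalue closest to the imaginary axis. To state the corrected range, put
\[
\kappa=\begin{cases}
1,&\text{if $W$ is fixed and symmetric},\\
\sqrt{2d/\lambda_W},&\text{otherwise}.
\end{cases}
\]

\subsection{Proof of Convergence}\label{sec_conv}
The following lemma lets us treat both values of $\kappa$ at once. Its Cauchy--Schwarz step is standard in passivity-based analyses of balanced networks; see, e.g., \cite{passivity}.

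\begin{lem}\label{lem_P}
Under Assumption~\ref{ass_net} there is a constant symmetric matrix $P\succeq0$, whose kernel is the consensus subspace, such that $e=\ip{P\x}{L\x}^{1/2}$ satisfies, for all $q$ and $\x$,
\[
\lambda_W\|\tilde\x\|\le\|L\x\|\le e,\qquad \|P\x\|\le\kappa e .
\]
\end{lem}
\begin{proof}
The first inequality follows from $\lambda_W\|\tilde\x\|^2\le\ip{\tilde\x}{L\x}$. If $W$ is fixed and symmetric, take $P=L$. Otherwise take $P=2d\,\Pi$, so that $e^2=2d\ip{\x}{L\x}$. Cauchy--Schwarz in each row and \eqref{eq_balance} give
\[
\|L\x\|^2\le d\sum_{i,j}w_{ij}\|\x_i-\x_j\|^2=e^2,
\]
and \eqref{eq_gap} gives $\|P\x\|^2=4d^2\|\tilde\x\|^2\le\kappa^2e^2$.
\end{proof}

\begin{thm}\label{thm_main}
Let Assumptions~\ref{ass_cost}--\ref{ass_net} hold, and let
\begin{equation}\label{eq_alpha}
0<\alpha<\frac{\lambda_A}{\kappa\gamma}.
\end{equation}
For every switching signal, the solution of \eqref{eq_dyn} converges to $[\x^*;\mb{0}]$ if and only if
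\begin{equation}\label{eq_init}
\sum_{i=1}^n\y_i(0)=\sum_{i=1}^n\nabla f_i(\x_i(0)).
\end{equation}
\end{thm}

\begin{proof}
The constant $\bar\y-\bar\g$ vanishes at $[\x^*;\mb{0}]$, so \eqref{eq_init} is necessary. Assume \eqref{eq_init}, so that the solution stays in $\mc{S}$.

We have $\alpha\y=-\dot\x-L\x$, and $H^2\preceq\gamma H$ gives $\|\dot\g\|^2\le\gamma\ip{\dot\x}{\dot\g}$. Using \eqref{eq_gap}, Lemma~\ref{lem_P}, and three times the inequality $2ab-2b^2\le a^2-b^2$, we obtain
\begin{align}
\partial_t\,\alpha\gamma\|\y\|^2
&\le-2\gamma\ip{\dot\x+L\x}{\dot\g}\nonumber\\
&\le2\gamma e\|\dot\g\|-2\|\dot\g\|^2\nonumber\\
&\le\gamma^2e^2-\|\dot\g\|^2,\label{eq_1}\\[3pt]
\partial_t\,\lambda_A\|\tilde\y\|^2
&\le2\lambda_A\|\tilde\y\|\|\dot\g\|-2\lambda_A^2\|\tilde\y\|^2\nonumber\\
&\le\|\dot\g\|^2-\lambda_A^2\|\tilde\y\|^2,\label{eq_2}\\[3pt]
\partial_t\ip{\x}{P\x}
&=-2\alpha\ip{P\x}{\tilde\y}-2e^2\nonumber\\
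&\le\alpha^2\kappa^2\|\tilde\y\|^2-e^2.\label{eq_3}
\end{align}

The fourth estimate is the usual one for a gradient evaluated away from the average (cf.\ \cite[Lemma~5]{onestep}). Let $\Delta=F(\bar\x)-F(\x^*)\ge0$. Smoothness and convexity give
\begin{align*}
F(\bar\x)&\le F(\x)+\ip{\g}{\bar\x-\x}+\tfrac\gamma2\|\tilde\x\|^2,\\
F(\x^*)&\ge F(\x)+\ip{\g}{\x^*-\x}.
\end{align*}
Subtracting these and using $\dot{\bar\x}=-\alpha\bar\g$,
\begin{align}
\partial_t\|\bar\x-\x^*\|^2&=-2\alpha\ip{\g}{\bar\x-\x^*}\nonumber\\
&\le\alpha\gamma\|\tilde\x\|^2-2\alpha\Delta.\label{eq_4}
\end{align}

By \eqref{eq_alpha}, we can choose $\varepsilon>0$ such that $\delta=\lambda_A^2-(\gamma^2+2\varepsilon)\alpha^2\kappa^2$ is positive. Define
\begin{align*}
V={}&\alpha\gamma\|\y\|^2+\lambda_A\|\tilde\y\|^2+(\gamma^2+2\varepsilon)\ip{\x}{P\x}\\
&+\frac{\varepsilon\lambda_W^2}{\alpha\gamma}\|\bar\x-\x^*\|^2,
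\end{align*}
a positive definite quadratic form in $[\x-\x^*;\y]$. Adding \eqref{eq_1}--\eqref{eq_4} with the corresponding weights, and using $e\ge\lambda_W\|\tilde\x\|$, gives
\begin{equation}\label{eq_V}
\dot V\le-D,\quad
D=\varepsilon\lambda_W^2\Big(\|\tilde\x\|^2+\frac{2\Delta}{\gamma}\Big)+\delta\|\tilde\y\|^2 .
\end{equation}

The function $D$ is continuous and independent of $q$. On $\mc{S}$ it vanishes only at the equilibrium: $D=0$ forces $\x=\x^*$ and $\tilde\y=\mb{0}$, and then $\bar\y=\bar\g=\mb{0}$. If $V$ decreased to a positive limit, the solution would stay in a compact subset of $\mc{S}$ that excludes the equilibrium. There $D$ has a positive minimum, so \eqref{eq_V} would make $V$ negative. Hence $V\to0$.
\end{proof}

\begin{rem}\label{rem_init}
The usual GT initialization $\y_i(0)=\nabla f_i(\x_i(0))$ \cite{diging,quli} satisfies \eqref{eq_init} for every $\x(0)$. The choice $\y(0)=\mb{0}$ of \cite{source} generally does not. For example, if $f_i(u)=u^2/2$, then $\sum_i(y_i-x_i)$ is conserved. With $\y(0)=\mb{0}$ and $\sum_ix_i(0)\ne0$, convergence to $[\x^*;\mb{0}]=\mb{0}$ thus fails for every $\alpha$.

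Theorem~\ref{thm_main} also gives the actual limit from $\y(0)=\mb{0}$ for strictly convex costs. Subtracting $\ip{\nabla f_i(\x_i(0))}{\mb{u}}$ from $f_i(\mb{u})$ leaves \eqref{eq_dyn} unchanged and makes \eqref{eq_init} true. Each new cost is strictly convex with a minimizer, hence coercive, so Assumption~\ref{ass_cost} still holds. Under \eqref{eq_alpha}, the agents therefore converge to the point $\mb{u}$ with $\sum_i\nabla f_i(\mb{u})=\sum_i\nabla f_i(\x_i(0))$.
\end{rem}

The spectral statement \cite[Theorem~1]{source}, argued there for small $\alpha$ using positive definite Hessians, is now a consequence.

\begin{cor}
Let Assumption~\ref{ass_net} and \eqref{eq_alpha} hold. Fix $q$ and $H=\operatorname{blockdiag}[H_i]$ with $0\preceq H_i\preceq\gamma I_m$ and $\sum_iH_i\succ0$. Then zero is an eigenvalue of $M$ of algebraic multiplicity $m$, and all other eigenvalues lie in the LHP.
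\end{cor}
\begin{proof}
For the costs $f_i(\mb{u})=\frac12\mb{u}^\top H_i\mb{u}$, the set $\mc{S}$ is a subspace of codimension $m$ that contains the range of $M$. Thus $M$ induces the zero map on $\mathbb{R}^{2nm}/\mc{S}$. On $\mc{S}$, Theorem~\ref{thm_main} gives $\exp(tM)\to0$.
\end{proof}

\subsection{Bounding $\alpha$}\label{sec_bound}
On a fixed network with symmetric weights, $\kappa=1$ and $\overline{\alpha}=\min\{\lambda_W,\lambda_A\}/\gamma$. Hence \eqref{eq_alpha} contains the whole range claimed in \cite{source}. We now show that this range fails once the network is allowed to be directed or to switch, even under \eqref{eq_init}. These examples play no part in the proof above.

\begin{prop}[Fixed digraphs]\label{prop_cycle}
Let $m=1$ and $f_i(u)=\gamma u^2/2$. Let $W=A$ be the directed cycle on $n\ge10$ nodes with link weight $w\in(0,1)$, and put $\theta=\pi/n$. For
\[
\alpha=\alpha_n:=\frac{2\overline{\alpha}}{\cot\theta-1}<\overline{\alpha},
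\]
the dynamics \eqref{eq_dyn} has a nonconstant periodic solution satisfying \eqref{eq_init}.
\end{prop}
\begin{proof}
The circulant matrix $L$ has the eigenvalue $\mu=w(1-\exp(-2\mathrm{i}\theta))=a+\mathrm{i}b$, where $a=2w\sin^2\theta$ and $b=a\cot\theta$. Its eigenvector $\mb{v}$ has zero sum. No nonzero eigenvalue has a smaller real part, so $\overline{\alpha}=a/\gamma$. Also $\cot\theta>3$, which gives $\alpha_n<\overline{\alpha}$.

A nonzero solution of the form $\exp(st)[\xi\mb{v};\zeta\mb{v}]$ exists when
\[
(s+\mu)^2+\alpha\gamma s=0 .
\]
For $s=\mathrm{i}(a-b)\neq0$, the left side is $\mathrm{i}(2a^2-\alpha\gamma(b-a))$, which vanishes at $\alpha=\alpha_n$. Take the real part of this solution. Both sides of \eqref{eq_init} are zero.
\end{proof}

In this example $\lambda_W=\lambda_A=a$ and $d=w$, so \eqref{eq_alpha} reads $\alpha<\overline{\alpha}\sin\theta$. The ratio of $\alpha_n$ to this bound is $2/(\cos\theta-\sin\theta)$, which tends to $2$. The general bound $\lambda_A\sqrt{\lambda_W/(2d)}/\gamma$ therefore cannot be multiplied by any constant larger than $2$.

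The second example uses the principle of the counterflow heat exchanger: successive pairwise averages can almost swap the values held by two large groups \cite{heat,fritz}.

\begin{prop}[Switching undirected graphs]\label{prop_switch}
Let $m=1$ and $f_i(u)=u^2/2$. For every $c>0$ there are a periodically switching network with symmetric weights satisfying Assumption~\ref{ass_net}, and a step-size $0<\alpha\le c\,\overline{\alpha}$, for which \eqref{eq_dyn} has an unbounded solution satisfying \eqref{eq_init}.
\end{prop}
\begin{proof}
Multiplying $\alpha$ and all weights by one constant only rescales time, so we may ignore the bound on the row sums. Take $n=2N$, $\alpha=c$, and the complete graph with $L=K=\Pi$ as the base configuration. We only increase weights, symmetrically, so $\overline{\alpha}\ge1$. We work in the invariant subspace $\bar\x=\bar\y=\mb{0}$, where \eqref{eq_init} holds.

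\textit{Pulses.} Add weight $R$ to the links inside a set of nodes for a time $\tau/R$. Let $R\to\infty$ and then $\tau\to\infty$. If this is done in $W$ only, the limiting transition map averages $\x$ over the set and preserves $\y-\x$. If it is done in $A$ only, the map averages $\y$ over the set and preserves $\x$.

\textit{Exchange.} Start from $\mb{v}=[\mb{1}_N;-\mb{1}_N]$. Average the pairs $\{i,N+j\}$, $1\le i,j\le N$, in lexicographic order, and then average each half. The sum is preserved, so the result is $-\rho_N\mb{v}$ for some $\rho_N$. The common value after step $(i,j)$ satisfies
\[
v_{ij}=\tfrac12(v_{i-1,j}+v_{i,j-1}),\quad v_{i0}=1,\quad v_{0j}=-1 .
\]
Thus $v_{ij}$ is the expected boundary value reached by a walk from $(i,j)$ that lowers a coordinate chosen by a fair coin. For each $\beta<1$, the law of large numbers gives $v_{iN}\to-1$ uniformly in $i\le\beta N$. Since $|v_{ij}|\le1$, we get $\rho_N=-\frac1N\sum_{i=1}^Nv_{iN}\to1$.

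\textit{One period.} Perform the exchange by pulses in $W$, then by pulses in $A$, and then run the base configuration for a time $T$. On states $[\xi\mb{v};\zeta\mb{v}]$, the limiting period map acts on $[\xi;\zeta]$ as $-\rho_N\exp(TB)J(\rho_N)$, where
\[
B=\begin{pmatrix}-1&-\alpha\\-1&-1-\alpha\end{pmatrix},\quad
J(\rho)=\begin{pmatrix}1&0\\-1-\rho&1\end{pmatrix}.
\]
Direct expansion gives
\[
\det\big(I-\exp(TB)J(1)\big)=-2\alpha T+O(T^2).
\]
Fix $T>0$ making this negative. Then $\exp(TB)J(1)$ has a real eigenvalue larger than $1$. Choose $N$, then $\tau$, then $R$ large. By continuity, the actual period map has spectral radius larger than $1$ on the subspace $\bar\x=\bar\y=\mb{0}$.
\end{proof}

\section{The Discrete-Time Model}\label{sec_discrete}
With sampling step $\eta>0$, the Euler-type discretization of \eqref{eq_dyn} is\footnote{In the node-wise recursion of \cite{source}, the product $\eta\alpha$ is written as $\alpha$. We make no claim about the explicit bounds on $\eta$ given there.}
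\begin{equation}\label{eq_disc}
\begin{aligned}
\x^+&=\x-\eta(L\x+\alpha\y),\\
\y^+&=\y-\eta K\y+\nabla F(\x^+)-\nabla F(\x).
\end{aligned}
\end{equation}

\begin{thm}
Let Assumptions~\ref{ass_cost}--\ref{ass_net}, \eqref{eq_alpha}, and \eqref{eq_init} hold. There is $\eta_0>0$, independent of the switching sequence and the initial state, such that \eqref{eq_disc} converges to $[\x^*;\mb{0}]$ for $0<\eta\le\eta_0$.
\end{thm}
\begin{proof}
The recursion preserves $\mc{S}$. Its increment is $\eta M[\x;\y]$, with $H$ in \eqref{eq_M} replaced by the average Hessian on the segment from $\x$ to $\x^+$. The derivation of \eqref{eq_V} used $H$ only through $0\preceq H\preceq\gamma I$. Since $V$ is quadratic, there is a constant $C$, independent of $q$, $\eta$, and the state, such that
\[
V^+\le V-\eta D+C\eta^2(\|\tilde\x\|^2+\|\y\|^2).
\]
Let $\mb{p}=\overline{\nabla F(\bar\x)}$. The point $\bar\x-\mb{p}/\gamma$ is feasible for \eqref{eq_prob}, so
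\[
F(\x^*)\le F(\bar\x-\mb{p}/\gamma)\le F(\bar\x)-\|\mb{p}\|^2/(2\gamma).
\]
On $\mc{S}$ this gives $\|\bar\y\|\le\gamma\|\tilde\x\|+\sqrt{2\gamma\Delta}$. Hence $\|\tilde\x\|^2+\|\y\|^2\le C'D$ for a constant $C'$. For $\eta\le\eta_0=1/(2CC')$ we obtain $V^+\le V-\eta D/2$, and the last paragraph of the proof of Theorem~\ref{thm_main} applies.
\end{proof}

\section{Conclusions and Future Directions}
Four elementary inequalities prove convergence of GT over arbitrarily switching balanced digraphs, for smooth convex costs with a unique optimizer. They establish the main theorem of \cite{source} with a necessary and sufficient initialization, with the full claimed step-size range on fixed undirected networks, and with a range of optimal worst-case order in general. That range may be conservative for a particular network. We have not determined the best constant in \eqref{eq_alpha}, nor whether the range \eqref{eq_claim} is valid for switching undirected networks in the special case $W=A$.

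\end{document}
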